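# Minimax Regret of Contextual Learning for Unit Commitment When Shed Load and Curtailed Generation Are Unobserved

Claude

*Autonomous unpublished manuscript*

***Abstract*—Contextual learning for unit commitment (UC) evaluates unselected schedules by replaying the realized demand and renewable output. The meters of an isolated microgrid, however, show only the load that was served and whether any was shed. We determine the minimax regret under this feedback, up to logarithmic factors. The setting is a single bus with bounded, arbitrarily dependent demand and renewable output, whose joint law is Wasserstein-Lipschitz in a $D$-dimensional context. Consider the worst case over fleets whose committed output can be adjusted by $\beta\ge0$ at bounded marginal cost. The regret over $T$ periods against the best currently feasible action is then the median of $T^{(3D+4)/(3D+7)}$, $\beta^{-1/(D+2)}T^{(D+1)/(D+2)}$ and $T^{(2D+3)/(2D+5)}$. Censoring therefore costs between one third and one half of a context dimension. The upper bound does not involve the number of units. The lower bound uses a number of units that grows slowly with $T$, and it holds even when both marginal distributions are known. For exogenous contexts and fleets that satisfy a recovery condition, the same rate, plus a context forecasting error, holds against the optimal long-run policy. Finally, on a star network with line limits, the regret can remain linear for a time exponential in the number of buses.**

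***Index Terms*—Censored feedback, contextual learning, microgrids, minimax regret, unit commitment.**

## I. Introduction

A microgrid with wind or solar generation must commit its thermal units before it knows its net load, often without a trustworthy stochastic model. Lee, Tekin, van der Schaar and Lee [1] proposed to learn the commitment online. Their algorithm, AP-CLUC, partitions a space of contexts adaptively. After each period it performs *virtual updates*: it computes what every other schedule would have cost. With $J$ units and a $D$-dimensional external context, to which they append $J$ down times, their regret bound is $O(T^{(D+3J+1)/(D+3J+2)})$.

Virtual updates require both the demand and the available renewable power. Yet in the same model every imbalance is removed by shedding or curtailment, and neither disconnected load nor curtailed power passes through a meter. A shortage hides the demand, and a surplus hides the available renewable power. Even the cost of the chosen schedule is then unobserved. Filling in the missing value requires a model, which is the a priori information that learning was meant to replace. We ask how well UC can be learned from the meters alone.

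Censoring has been studied extensively in inventory control and stochastic optimization [4]–[8]. The $\sqrt T$ bounds of [4]–[7] rely on convexity, on independent inputs, or on the fact that a large order reveals the outcome of every smaller one. None of these holds here. Commitment costs are nonconvex, unrecorded weather drives both demand and generation, and the censoring is two-sided. Treating the total output as the arm of a Lipschitz bandit [2], [3] does apply, and gives $\tilde O(T^{(D+2)/(D+3)})$. For $D=0$, the exponent $3/5$ is known from bandits with twice-smooth rewards [9]. Our upper bounds assume no such smoothness, and our lower bounds must withstand richer feedback, which includes a noisy gradient. Table I compares the settings.

TABLE I
COMPARISON WITH EARLIER RESULTS

| | Feedback | Structure used | Regret, up to logarithms |
|---|---|---|---|
| [1] | Uncensored | Lipschitz costs | $T^{(D+3J+1)/(D+3J+2)}$ |
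| [4]–[7] | Censored | Convexity, independence or one-sided feedback; no context | $\sqrt T$ |
| [2], [3] | Served load | Lipschitz costs | $T^{(D+2)/(D+3)}$ |
| This paper | Metered | Assumption 1, any fleet | $T^{(2D+3)/(2D+5)}$, tight |
| This paper | Metered | Assumption 1, fixed flexibility $\beta>0$ | $T^{(3D+4)/(3D+7)}$, tight |

Our results are the following.

- We give an algorithm, metered contextual learning for UC (M-CLUC), for a single bus with Lipschitz dependence on arbitrary contexts. Its regret against the benchmark of [1] does not depend on $J$.
- We prove a matching lower bound, in the worst case over fleets, for every $D$, $T$ and flexibility $\beta$. Without contexts the rate is the median of $T^{4/7}$, $\sqrt{T/\beta}$ and $T^{3/5}$. Even fully dispatchable units do not restore the rate $\sqrt T$.
- The benchmark of [1] is myopic. For exogenous contexts and recoverable fleets, we extend the upper bound to the optimal long-run policy, with an added term for forecasting the contexts.
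- We show that a star network with line limits admits no regret bound that is polynomial in its size and polynomially sublinear in $T$.

Several ingredients are borrowed. The adaptive partition follows [1], [3]. Dropping an unobservable but action-independent cost is standard in inventory learning [6]. Averaged tangents go back to stochastic decomposition [10], and the number of tangents needed for a convex function is classical [11]. Random probes estimate an integral from one-bit feedback as in [12]. The long-run argument combines schedule chasing [13] with a simulation lemma [14]. The lower bounds draw on the nonidentifiability of competing risks [15], the bandit argument of [16], and the hiding of high-order interactions in combinatorial bandits [17].

Sections II and III set out the model and the benchmarks. Section IV contains the algorithm and its upper bounds, Section V the lower bounds, and Section VI some open questions. The main proofs are in the appendices.

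## II. System Model

We use the model of [1] with zero scheduling lead time, as its analysis does. In period $t=1,\dots,T$, with $T\ge2$ known, the operator sees a context $x_t\in[0,1]^D$ and the fleet state $s_t$. The case $D=0$ means that there is no context. The operator chooses a commitment and dispatch $a_t$ from a known nonempty set $\mathcal A(s_t)$, and this determines $s_{t+1}$. The sets $\mathcal A(s)$ may encode minimum up and down times, ramp limits, reserve requirements or other deterministic constraints. Let $g(s,a)$ be the known fuel and start-up cost, and let $P(a)\ge0$ be the total thermal output.

The demand $M_t\in[0,1]$ and the available renewable power $R_t\in[0,1]$ are then realized. The operating cost is

$$C_t=g(s_t,a_t)+\lambda_{sh}[M_t-P(a_t)-R_t]^++\lambda_{cu}[P(a_t)+R_t-M_t]^+ . \tag{1}$$

The shedding and curtailment prices are nonnegative and are scaled so that $\lambda_{sh}+\lambda_{cu}=1$. Put $p(a)=\min\{1,P(a)\}$. The operator observes only the served load and a shedding flag:

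$$y_t=\min\{M_t,\;p(a_t)+R_t\},\qquad b_t=\mathbb 1\{M_t>p(a_t)+R_t\}. \tag{2}$$

*Assumption 1:* Given the past, $x_t$ and $a_t$, the pair $(M_t,R_t)$ has an unknown law $F_{x_t}$. For an unknown $L$, we have $W_1(F_x,F_{x'})\le L\|x-x'\|_\infty$, where $W_1$ is the Wasserstein distance for the maximum norm.

Atoms and arbitrary dependence between $M_t$ and $R_t$ are allowed.

*Remark 1:* Assumption 1 differs from the assumption of [1], which makes probabilities and truncated means of the net load Lipschitz in $x$. Both make expected costs Lipschitz in $x$. For $D\ge1$, we claim our rates only under Assumption 1.

## III. Unit Commitment Problem

Define $k(s,a)=g(s,a)+\lambda_{cu}P(a)$ and, for real $p$, $\phi_x(p)=\mathbb E_{F_x}\min\{M,p+R\}$. By (1) and (2),

$$C_t=k(s_t,a_t)-y_t+\lambda_{sh}M_t+\lambda_{cu}R_t .$$

The last two terms do not depend on the action. It therefore suffices to consider

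$$c(x,s,a)=k(s,a)-\phi_x(p(a)). \tag{3}$$

Let $Z=M-R$. The function $\phi_x$ is concave, nondecreasing and 1-Lipschitz, with right derivative $\Pr_x(Z>p)$. Assumption 1 gives

$$|\phi_x(p)-\phi_{x'}(p)|\le L\|x-x'\|_\infty\quad\text{for all real }p. \tag{4}$$

The regret of [1] compares each action with the best one in the same state:

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[c(x_t,s_t,a_t)-\inf_{a\in\mathcal A(s_t)}c(x_t,s_t,a)\Big]. \tag{5}$$

Here the contexts may be chosen by an adaptive adversary. For exogenous contexts we also consider the long-run regret

$$\mathrm{Reg}^{\rm lr}(T)=\mathbb E\sum_{t=1}^TC_t-\inf_\pi\mathbb E\sum_{t=1}^TC_t^\pi . \tag{6}$$

The infimum is over all non-anticipative policies. Such a policy knows every distribution, sees the uncensored past, and follows its own sequence of states.

The rates depend on the following property of the fleet.

*Definition 1:* Let $\beta\in[0,1]$. A fleet is *$\beta$-flexible with slope $G$* if every $a\in\mathcal A(s)$ with $0<p(a)<1$ has a direction $\sigma\in\{-1,1\}$ with the following property. For each $v\in[0,1]$ between $p(a)$ and $p(a)+\sigma\beta$, some $a'\in\mathcal A(s)$ satisfies

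$$p(a')=v,\qquad k(s,a')\le k(s,a)+G|v-p(a)|.$$

Every fleet is 0-flexible with $G=0$. A fleet of the kind in [1] is $\beta$-flexible if its marginal costs are bounded and each feasible nonempty commitment permits a range of total outputs of length at least $2\beta$.

Write $\mathrm{med}$ for the median and let $1/0=\infty$. Define

$$K(h)=\mathrm{med}\{h^{-1/3},\ \beta^{-1},\ h^{-1/2}\},\qquad 0<h\le1, \tag{7}$$

$$\Lambda_D=\mathrm{med}\Big\{T^{\frac{3D+4}{3D+7}},\ \ \beta^{-\frac1{D+2}}T^{\frac{D+1}{D+2}},\ \ T^{\frac{2D+3}{2D+5}}\Big\}. \tag{8}$$

Then $h=\Lambda_D/T$ is the unique solution of $K(h)h^{-D-2}=T$. Throughout, $\ell=2\ln(3T)$, and $C$ is an absolute constant that may change between occurrences.

## IV. Contextual Learning From Metered Data

### A. How Can Unselected Actions Be Updated?

We first explain the rates informally. Suppose that output $v$ produced the reading $(y,b)$. The served load at another output $p$ is unknown, but it is at most $y+b(p-v)$. This *optimistic virtual update* treats the hidden quantity as unlimited, and its mean is a tangent of $\phi_x$. About $h^{-1/2}$ tangents approximate a concave Lipschitz function to accuracy $h$. The problem thus behaves like a bandit with $h^{-1/2}$ arms, whatever the number of commitments.

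A flexible fleet can do better. The flag $b$ measures the slope of $\phi_x$. Hence $\delta^2/h^2$ randomly placed outputs determine an increment of $\phi_x$ across a width $\delta$ to accuracy $h$. Each probe costs $O(\delta)$, so probing all $1/\delta$ blocks costs about $\delta^2/h^2$. One unknown level per block remains, and learning these levels costs about $1/(\delta h)$. The two costs balance at $\delta=h^{1/3}$, and flexibility requires $\delta\le\beta$. This gives (7).

### B. Algorithm Description of M-CLUC

Time is divided into batches of $H$ periods, with $H=1$ for the regret (5). The algorithm partitions $[0,1]^D$ into dyadic cubes, starting from the whole space. A cube of level $l$ has side $h=2^{-l}$. At the end of a batch, any cube that has received at least $K(h)/h^2$ contexts is replaced by its $2^D$ children, which start without data.

In period $t$ the algorithm *plans* an action $\hat a_t$ with output $p_t=p(\hat a_t)$. It *executes* an action $a_t$ with output $v_t=p(a_t)$. The two differ only when it probes. The following statistics are kept separately in each cube. Dyadic intervals are closed subintervals of $[0,1]$.

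*Tangent estimates.* Let $I$ be a dyadic interval with $|I|\ge h$, and let $n_I$ be the number of past periods with $v_t\in I$. If $n_I\ge1$, set

$$U_I(p)=\frac1{n_I}\sum_{t:\,v_t\in I}\big[y_t+b_t(p-v_t)\big]+2\sqrt{\ell/n_I},\qquad p\in I. \tag{9}$$

*Probes.* These are used only in *probing cubes*, those with $\sqrt h<\beta$. There $K(h)=\max\{h^{-1/3},1/\beta\}$. Let $\delta$ be the largest power of two not exceeding $1/K(h)$. Then

$$h\le\delta\le\min\{\beta,h^{1/3}\},\qquad 1/\delta<2K(h).$$

The multiples of $\delta$ in $[0,1]$ are called *anchors*. For an anchor $q$ and an output $p$ with $|p-q|<\delta$, round $p$ toward $q$ to a multiple $p^\circ$ of $h$. The binary expansion of $|p^\circ-q|$ splits the segment from $q$ to $p^\circ$ into at most $l$ dyadic intervals, with lengths in $[h,\delta)$. These are the *pieces* of $(q,p)$.

To probe a piece $I$, draw $v_t$ uniformly from $I$ and record $|I|b_t$. The piece is *complete* after $|I|^2/h^2$ probes, and $\hat d_I$ is then the mean of its records. Define

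$$\hat d(q,p)=\operatorname{sign}(p-q)\sum_{I\text{ complete}}\hat d_I,\qquad e(q,p)=\sum_{I\text{ incomplete}}|I|,$$

where both sums run over the pieces of $(q,p)$.

*Anchor estimates.* The anchor $q_t$ of period $t$ is the first anchor reached from $p_t$ in the direction given by Definition 1. If $p_t$ is itself an anchor, then $q_t=p_t$. When all pieces of $(q_t,p_t)$ are complete, the algorithm does not probe, and it records $z_t=y_t-\hat d(q_t,p_t)$ at $q_t$. If $q$ has $n_q\ge1$ records with mean $\bar z_q$, set

$$U_q(p)=\bar z_q+\hat d(q,p)+e(q,p)+\sqrt{\ell/n_q},\qquad |p-q|<\delta. \tag{10}$$

Let $U(x,p)$ be the minimum of the estimates (9) and (10) that are defined at $p$ in the cube of $x$, clipped to $[0,1]$. If none is defined, let $U(x,p)=1$. We write $U_t$ for this function as computed at the start of the batch containing $t$.

*Planning.* Let $\hat P(\cdot\mid x_{1:t})$ be a forecast of the next context. Within a batch, set $V=0$ after its last period and define

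$$V_t(x_{1:t},s)=\min_{a\in\mathcal A(s)}\Big\{k(s,a)-U_t(x_t,p(a))+\int V_{t+1}(x_{1:t+1},s^+)\,\hat P(dx_{t+1}\mid x_{1:t})\Big\}, \tag{11}$$

where $s^+$ is the state that follows $(s,a)$. For $H=1$ the integral vanishes, and no forecast is needed. We take minima to be attained by measurable selections. An optimization error of $\epsilon$ per period adds $\epsilon T$ to the bounds.

**Algorithm 1: M-CLUC**

1. At the start of each batch, compute $U$ and hold it fixed for planning.
2. In period $t$, observe $x_t$ and choose $\hat a_t$ attaining (11) at $s_t$.
3. If the cube of $x_t$ is a probing cube and $(q_t,p_t)$ has a currently incomplete piece, probe that piece using an action from Definition 1. Otherwise execute $\hat a_t$.
4. Observe $(y_t,b_t)$ and update the records of the cube.
5. At the end of the batch, split the cubes that have reached their thresholds.

The algorithm does not use $L$.

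### C. Regret Bounds for M-CLUC

Define the learning loss of period $t$ by

$$\mathcal E_t=\sup_{p\in[0,1]}\big[\phi_{x_t}(p)-U_t(x_t,p)\big]+\big[U_t(x_t,p_t)-\phi_{x_t}(p_t)\big]+(G+1)|v_t-p_t|.$$

Let $N_l$ be the number of level-$l$ cubes that receive a context.

*Lemma 1:* Suppose that Assumption 1 holds and that the fleet is $\beta$-flexible with slope $G$. For every $H$ and every non-anticipative choice of the planned actions,

$$\mathbb E\sum_{t=1}^T\mathcal E_t\le C(1+L+G)\,\ell^{3/2}\ \mathbb E\sum_l N_l\,K(2^{-l})\,(2^l+H).$$

*Proof:* See Appendix A. ∎

*Theorem 1:* Under the hypotheses of Lemma 1, and for arbitrary adaptively chosen contexts, M-CLUC with $H=1$ satisfies

$$\mathrm{Reg}(T)\le C(1+L+G)\,\ell^{3/2}\ \mathbb E\sum_lN_l\,2^lK(2^{-l}).$$

*Proof:* See Appendix B. ∎

Say that the contexts have *size $(m,d)$* if they lie in a set that meets at most $m2^{ld}$ level-$l$ cubes for every $l$. They always have size $(1,D)$.

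*Corollary 1:* If in addition the contexts have size $(m,d)$, the same algorithm satisfies

$$\mathrm{Reg}(T)\le C(m+2^D)(1+L+G)\,\ell^{3/2}\Lambda_d .$$

In particular, $\mathrm{Reg}(T)=\tilde O(\Lambda_D)$ for all context arrivals, uniformly in the number of units.

*Proof:* See Appendix B. ∎

For the long-run regret, a wrong commitment must not be irreversible.

*Assumption 2:*

(a) Given the entire past, the law $P(\cdot\mid x_{1:t})$ of $x_{t+1}$ depends only on $x_{1:t}$.

(b) The actions $a$ and $a'$ of Definition 1 lead to the same next state. This is vacuous for $\beta=0$.

(c) There is a randomized tracking rule that starts in any state and is shown, one period at a time, any fixed feasible schedule $(s'_t,a'_t)$. It produces a feasible schedule $(s_t,a_t)$ with

$$\mathbb E\sum_t\Big([k(s_t,a_t)-k(s_t',a_t')]^++\mathbb 1\{p(a_t)\ne p(a'_t)\}\Big)\le\Delta .$$

*Lemma 2:* Consider the fleet of [1], with $J$ units, minimum up and down times at most $\tau$, a spinning reserve requirement, and $0\le k\le\bar k$. Suppose that the ramp limits never bind, as in the experiments of [1]. Then (b) holds for adjustments that keep the commitment, and (c) holds with $\Delta=(1+\bar k)((4J+6)\tau+J)$.

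*Proof:* See Appendix C. ∎

*Theorem 2:* Suppose that the hypotheses of Lemma 1 and Assumption 2 hold, and that the contexts have size $(m,d)$. Then M-CLUC with $H=\lceil T/\Lambda_d\rceil$ satisfies

$$\mathrm{Reg}^{\rm lr}(T)\le\big[C(m+2^D)(1+L+G)\ell^{5/2}+2\Delta\big]\Lambda_d+2\Delta\,\mathbb E\sum_{t<T}\mathrm{TV}\big(P(\cdot\mid x_{1:t}),\hat P(\cdot\mid x_{1:t})\big).$$

*Proof:* See Appendix C. ∎

*Remark 2:* The last term vanishes for calendar contexts and for any context process with known law. Suppose instead that the contexts form a time-homogeneous Markov chain on $m$ known points, with an unknown transition matrix. The add-one forecaster, run separately for each current point, has cumulative relative entropy at most $m^2\ln(T+1)$ [18, Ch. 9]. By the Pinsker and Cauchy–Schwarz inequalities, the expected sum is at most $m\sqrt{T\ln(T+1)}$. Hence, for fixed $m$ and $\Delta$, we have $\mathrm{Reg}^{\rm lr}(T)=\tilde O(\Lambda_0)$. This needs no mixing assumption and no prior knowledge of any distribution.

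### D. Computational Complexity of M-CLUC

A period updates $O(\log T)$ running sums, whatever the number of units. Each function $U_t(x,\cdot)$ is piecewise affine with $\tilde O(\sqrt T)$ pieces. For $H=1$, planning is one deterministic single-period UC problem with this function of the total output in its objective. For $H>1$ it is a multistage stochastic UC problem. We make no polynomial-time claim for either optimization problem.

## V. Limits of Learning From Metered Data

### A. A Single Bus

*Theorem 3:* There is an absolute constant $c_0>0$ such that the following holds for all $D\ge0$, $\beta\in[0,1]$ and $T\ge2$. There are a $\beta$-flexible fleet with slope 0 and at most $\max\{2,T^{1/(2D+5)}\}$ units, and a fixed context sequence, such that every learner with feedback (2) has

$$\mathrm{Reg}(T)=\mathrm{Reg}^{\rm lr}(T)\ge c_0\Lambda_D$$

for some family $(F_x)$ satisfying Assumption 1 with $L=1$.

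The units have only output limits and no-load costs, and $\lambda_{cu}=0$. Every $F_x$ has uniform marginals and a density between $1/2$ and $3/2$.

*Proof:* See Appendix D. ∎

Corollary 1 and Theorem 3 show that, for fixed $D$ and $L,G\le1$, the minimax regret in the worst case over $\beta$-flexible fleets is $\tilde\Theta(\Lambda_D)$. Exact knowledge of the two marginal distributions does not improve this rate.

*Remark 3:* If $M_t$ and $R_t$ are observed, one can take $U$ to be the empirical mean of $\min\{M_t,p+R_t\}$ in the cube and split after $h^{-2}$ arrivals. Concentration on a grid of step $h$ bounds the error after $n$ arrivals by $\sqrt{\ell/n}+(L+2)h$. The summation of Appendix B with $K\equiv1$ then gives $\tilde O(T^{(D+1)/(D+2)})$. Thus censoring replaces $D$ by $D+\frac13$ for fixed $\beta>0$, and by $D+\frac12$ for $\beta=0$.

### B. Impact of Line Limits

Transmission constraints are proposed as an extension in [1]. Consider a hub joined to $B$ leaves by lines of capacity $1/2$. Every bus has a demand and a renewable source, whose values are no longer scaled to $[0,1]$. Each leaf also has one cost-free unit with output 0 or 2 and no intertemporal constraints.

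The cost is the total shed and curtailed energy, and line flows minimize it in real time. Ties are broken by relieving the leaves first. The operator sees all line flows, together with the served load and shedding flag at every bus. There is no context, and periods are independent and identically distributed. Regret is measured against the best commitment.

*Theorem 4:* For every sufficiently large even $B$, every $T\le(5/4)^B$ and every learner, there is a joint law of the demands and renewable outputs under which

$$\mathrm{Reg}(T)\ge\frac{T}{18\sqrt B}.$$

Under this law, the values are at most 4 at the leaves and at most $B+1$ at the hub.

*Proof:* See Appendix E. ∎

Consequently no bound of the form $\mathrm{poly}(B)\,T^{1-\epsilon}$ holds for any $\epsilon>0$. With uncensored observations, exponential weights over the $2^B$ commitments [18] has regret $O(B^{3/2}\sqrt T)$ on the same instances.

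## VI. Conclusion and Future Work

On a single bus under Assumption 1, UC can be learned from the served load and a shedding flag. The worst-case regret is $\tilde\Theta(\Lambda_D)$, and dispatch flexibility determines its exponent. With line limits and dependent sites, the loss of virtual updates can be exponential in the size of the network.

Several questions remain. Our single-bus lower bound lets the fleet grow with $T$, so the optimal dependence on $J$ for a fixed fleet is open. So are the rates under stronger smoothness in the context, and the rate for a fixed number of buses. Storage is also of interest, because a battery measures the imbalance that it absorbs.

## Appendix A
## Proof of Lemma 1

*Step 1: Concentration.* A cube of level $l\ge1$ exists only if its parent received at least $4^{l-1}$ contexts. Hence $1/h\le2\sqrt T$ and $l+1\le\ell$. At most $T$ cubes receive contexts, and we number them by first arrival. In each cube consider the following series:

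- for each $I$ and each endpoint $p$ of $I$, the summands of (9), which have range $w=2$;
- for each piece $I$, its probe records, which have range $w=|I|$;
- for each anchor, its records $z_t$, which have conditional range $w=1$.

There are at most $16\sqrt T$ series per cube. Whether a period belongs to a series is decided before the random draw that determines its term. For a probe record this draw includes $v_t$. For the other series it consists of $(M_t,R_t)$.

By the Azuma–Hoeffding inequality, the mean of the first $n$ terms of a series is within $w\sqrt{\ell/n}$ of the mean of their conditional expectations, except with probability $2e^{-2\ell}$. All these bounds hold simultaneously except with probability $32T^{5/2}e^{-2\ell}\le1/T$. The error in (9) is affine in $p$, so its bound extends from the endpoints to all of $I$.

The first two terms of $\mathcal E_t$ are each at most 1. The failure event therefore contributes at most 2 to their expected sum. The third term is bounded deterministically in Step 5. From now on we assume the good event.

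Fix a cube of side $h$, and write $K=K(h)$. It receives $n\le K/h^2+H$ contexts. Let $\phi$ be the function $\phi_x$, and $\mu$ the law of $Z$, at its center. Put

$$\rho=h+lh(\sqrt\ell+2L),\qquad \eta=2\rho+4Lh\le C(1+L)\ell^{3/2}h .$$

*Step 2: Accuracy of the estimates.* For $p,v_t\in I$, the conditional mean of $y_t+b_t(p-v_t)$ is the value at $p$ of a tangent to $\phi_{x_t}$ at $v_t$. By concavity it lies between $\phi_{x_t}(p)$ and $2\phi_{x_t}(v_t)-\phi_{x_t}(2v_t-p)$.

Let $I^*$ be the open interval with the same center as $I$ and three times its length. Since $\min\{M,p+R\}=R+\min\{Z,p\}$, all $p,v\in I$ satisfy

$$2\phi(v)-\phi(2v-p)-\phi(p)=\mathbb E_\mu\big[|p-v|-|Z-v|\big]^+\le|I|\,\mu(I^*).$$

With (4), this gives, for every $x$ in the cube and every $p\in I$,

$$-\eta\le U_I(p)-\phi_x(p)\le|I|\mu(I^*)+\eta+4\sqrt{\ell/n_I}. \tag{12}$$

A probe record of $I$ has conditional mean $\int_I\Pr_{x_t}(Z>v)\,dv$, which is the increment of $\phi_{x_t}$ across $I$. For a complete piece, $\hat d_I$ is therefore within $h\sqrt\ell+2Lh$ of the increment of $\phi$. Since $\phi$ is 1-Lipschitz,

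$$|\hat d(q,p)-(\phi(p)-\phi(q))|\le e(q,p)+\rho .$$

An anchor record is made only when all its pieces are complete. Its conditional mean is thus within $\rho+Lh$ of $\phi(q)$. It follows that

$$-\eta\le U_q(p)-\phi_x(p)\le2e(q,p)+\eta+2\sqrt{\ell/n_q}. \tag{13}$$

Since $\phi_x(p)\in[0,1]$, these bounds survive clipping. In particular, the first term of $\mathcal E_t$ is at most $\eta$. The sum of $\eta$ over the periods of the cube is at most $C(1+L)\ell^{3/2}(K/h+H)$.

*Step 3: A counting bound.* Divide some of the periods of the cube into $r\le9K$ classes. Let $\nu_t$ be the number of periods in the class of $t$ that belong to earlier batches. The $i$th member of a class has $\nu_t\ge i-H$. Hence

$$\sum_t\min\{1,\nu_t^{-1/2}\}\le rH+2\sqrt{rn}\le CK(1/h+H). \tag{14}$$

When $\nu_t=0$ the summand is 1, and below we use the trivial bound $U_t-\phi_{x_t}\le1$ for that period.

*Step 4: Cubes without probing.* Here $K=h^{-1/2}$ and $v_t=p_t$. Starting from $[0,1]$, bisect every interval with $|I|\mu(I^*)>h$. The terminal intervals have length at least $h$.

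At a given dyadic length $u$, each point lies in at most three of the sets $I^*$. So at most $\min\{1/u,3u/h\}$ intervals of that length are bisected. Summing separately over $u\ge\sqrt h$ and $u<\sqrt h$ shows that there are at most $1+8/\sqrt h\le9K$ terminal intervals.

Assign each period to a terminal interval $I$ containing $p_t$. Then $n_I\ge\nu_t$ at the start of its batch. By (12), the second term of $\mathcal E_t$ is at most $h+\eta+4\sqrt\ell\min\{1,\nu_t^{-1/2}\}$. Now apply (14).

*Step 5: Probing cubes.* There are $1/u$ dyadic intervals of length $u$, and each is probed at most $u^2/h^2$ times. The cube therefore makes at most $2\delta/h^2$ probes. Thus

$$\sum_{\text{probes}}\delta\le2\delta^2/h^2\le2h^{-4/3}\le2K/h. \tag{15}$$

Since $|v_t-p_t|\le\delta$, the third terms of $\mathcal E_t$ sum to at most $2(G+1)K/h$.

Classify each probing period by the dyadic interval of length $\delta$ that contains both $p_t$ and $v_t$. There are at most $2K$ classes. By (12), the second term of $\mathcal E_t$ is at most $\delta+\eta+4\sqrt\ell\min\{1,\nu_t^{-1/2}\}$. Its sum is bounded by (14) and (15).

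Classify the other periods by their anchors, of which there are at most $3K$. By (13), the second term is at most

$$2e(q_t,p_t)+\eta+2\sqrt\ell\min\{1,\nu_t^{-1/2}\},$$

where $e$ is evaluated at the start of the batch. A piece counted in $e(q_t,p_t)$ was incomplete then and is complete now. Each piece is therefore counted in at most $H$ such periods. The pieces have total length at most $l$, so $\sum_te(q_t,p_t)\le Hl$. The remaining sum is bounded by (14).

In both cases the cube contributes at most $C(1+L+G)\ell^{3/2}K(1/h+H)$. Summing over cubes proves the lemma. The contribution of the failure event is absorbed because $N_0=1$. ∎

## Appendix B
## Proofs of Theorem 1 and Corollary 1

Write $\hat c_t(s,a)=k(s,a)-U_t(x_t,p(a))$. By Definition 1 and the Lipschitz property of $\phi_{x_t}$, every state $s'$ and action $a'\in\mathcal A(s')$ satisfy

$$c(x_t,s_t,a_t)-c(x_t,s',a')\le\hat c_t(s_t,\hat a_t)-\hat c_t(s',a')+\mathcal E_t. \tag{16}$$

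For $H=1$ and $s'=s_t$, the difference of the $\hat c_t$ terms is nonpositive. Lemma 1 now gives Theorem 1.

For the corollary let $h_*=\Lambda_d/T$, so that $K(h_*)h_*^{-d}=Th_*^2$. If $h=2^{-l}\ge h_*$, then

$$N_lK(h)\le mh^{-d}K(h)\le mTh_*^2 .$$

If $h<h_*$, each parent that was split received at least $K(2h)/(2h)^2\ge K(h)/(8h^2)$ contexts. Hence $N_lK(h)\le2^{D+3}Th^2$. At most $\ell$ levels occur, and summing over them gives

$$\sum_lN_l2^lK(2^{-l})\le C(m+2^D)Th_*,\qquad\sum_lN_lK(2^{-l})\le C(m+2^D)\,\ell\,Th_*^2. \tag{17}$$

The first inequality proves Corollary 1. ∎

## Appendix C
## Proofs of Lemma 2 and Theorem 2

*Lemma 2.* Without binding ramp limits, outputs can be omitted from the state. This gives (b).

For (c), observe that any superset of a commitment that meets the reserve requirement also meets it at minimum outputs. The tracking rule makes repeated attempts, each with three phases.

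1. For $2\tau$ periods, switch on every unit as soon as this is allowed. All units are then on and free to stop.
2. Draw $\theta$ uniformly from $\{1,\dots,2J\}$. During the next $\theta\tau$ periods, keep each unit on until the target has it on, and copy its status from then onward. Run at minimum outputs. This is feasible, because a unit is free to stop when copying begins and our commitment contains the target's.
3. Switch off the units that are not yet copying, and copy the target's actions exactly.

Phase 3 can fail only if the target starts one of those remaining units within its first $\tau$ periods. In that case a new attempt begins. For each unit, consider the first period after Phase 1 in which the target has it on. This period does not depend on $\theta$, and it rules out at most one value of $\theta$. An attempt therefore fails with probability at most $1/2$.

Each attempt spends at most $(2J+3)\tau$ periods before it fails or copies permanently. After success, costs can differ only at the first start-up of each unit. The expected number of periods in which $k$ or $p$ differs is thus at most $(4J+6)\tau+J$. Each contributes at most $1+\bar k$. ∎

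*Theorem 2.* From state $s$, one can track the policy that is optimal for (11) from state $s'$. That policy depends only on the contexts, so it is independent of the tracking rule's randomness. Since $U_t\in[0,1]$, Assumption 2(c) gives

$$|V_t(x_{1:t},s)-V_t(x_{1:t},s')|\le\Delta .$$

Run any comparison policy $(s'_t,a'_t)$ on the same contexts as M-CLUC. Fix a batch and put $\xi_t=V_t(x_{1:t},s_t)-V_t(x_{1:t},s'_t)$, with $\xi=0$ after the last period of the batch. The planned action attains (11), and by Assumption 2(b) it leads to $s_{t+1}$. Therefore

$$\hat c_t(s_t,\hat a_t)-\hat c_t(s'_t,a'_t)\le\xi_t-\int\xi_{t+1}\,\hat P(dx_{t+1}\mid x_{1:t}).$$

Both next states are fixed before $x_{t+1}$ is drawn, and $|\xi_{t+1}|\le\Delta$. Replacing $\hat P$ by $P$ changes the integral by at most $2\Delta\,\mathrm{TV}(P,\hat P)$. By Assumption 2(a), the expectations then telescope, leaving at most $\Delta$ per batch.

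There are $\lceil T/H\rceil\le2\Lambda_d$ batches. The action-independent costs cancel in (6). The theorem follows from (16), Lemma 1 and (17), since $H\le2/h_*$. ∎

## Appendix D
## Proof of Theorem 3

Let $h_*=\Lambda_D/T$ and $K_*=K(h_*)$. For a small absolute constant $c_1$, put

$$J=\max\{2,\lfloor K_*/32\rfloor\},\qquad\delta=\frac1{8J},\qquad h=c_1h_* .$$

Since $K_*^2\le1/h_*$, we have $K_*^{2D+5}\le K_*h_*^{-D-2}=T$. This gives the stated bound on $J$. We also have $J\ge K_*/64$ and $h/\delta^2\le256c_1$.

*Step 1: The fleet.* Take $\lambda_{sh}=1$ and $\lambda_{cu}=0$. Let $F^0$ be the uniform law on $[0,1]^2$, with expected served load $\phi^0$. Under $F^0$ we have $\Pr(Z>p)=(1-p)^2/2$ for $p\in[0,1]$. Hence

$$f(p):=\phi^0(p)-\phi^0(0)=\frac{1-(1-p)^3}{6}.$$

For $j=1,\dots,J$, let $\bar p_j=\frac14+(2j-1)\delta$. The intervals $S_j=(\bar p_j-\delta,\bar p_j+\delta)$ are disjoint and lie in $(\frac14,\frac12)$. Unit $j$ has maximum output $\bar p_j$, no-load cost $f(\bar p_j)$, and no other cost. There are no reserve or intertemporal constraints. The minimum outputs are chosen in one of two ways.

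- *Wide case:* $K_*=h_*^{-1/3}$ or $K_*<64$. All minimum outputs are 0. The fleet is $\beta$-flexible for every $\beta$. Also $h\le\delta^3$ when $c_1\le2^{-12}$.
- *Narrow case:* otherwise. Unit $j$ has minimum output $\bar p_j-\delta/2$. Here $K_*\le1/\beta$, so $\delta/4\ge\beta$ and the fleet is $\beta$-flexible.

Let $\gamma(a)=k(a)-f(p(a))$. The empty commitment has $\gamma=0$. Unit $j$ alone at output $p$ has $\gamma\ge(\bar p_j-p)/8$, because $f'\ge1/8$ on $[0,\frac12]$. Two or more units have $\gamma\ge2f(\frac14)-f(1)>1/40$. So $\gamma(a)$ is the one-period regret under $F^0$.

Call $\{p:\delta/2<|p-\bar p_j|<\delta\}$ the *flank* of $S_j$. In the wide case, an action with output in a flank has $\gamma\ge\delta/16$. In the narrow case no such action exists, since two units together produce more than $1/2$.

*Step 2: The laws.* Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$. Fix a smooth probability density $\omega$ supported in $(0,\frac14)$. Define

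$$\Psi_j(m,r)=h\,\zeta\Big(\frac{m-r-\bar p_j}{\delta}\Big)\,\omega(r).$$

This function has compact support in $(0,1)^2$. For small $c_1$, it satisfies $|\partial_m\partial_r\Psi_j|\le Ch/\delta^2\le1/2$. Let $F^j$ have density $1+\partial_m\partial_r\Psi_j$. Its marginals are uniform, and its joint survival function on $[0,1]^2$ is

$$\bar F^j(m,r)=\Pr(M>m,R>r)=(1-m)(1-r)+\Psi_j(m,r).$$

The expected served load is $\int_0^1\Pr(M>y,R>y-p)\,dy$. Therefore

$$\phi^j(p)=\phi^0(p)+h\,\zeta\big((p-\bar p_j)/\delta\big).$$

Comparing with unit $j$ at full output, we find that the one-period regret of $a$ under $F^j$ is at least

$$h\,\mathbb 1\{p(a)\notin S_j\}. \tag{18}$$

*Step 3: The information in one reading.* At output $p$ and for $y>p$, the reading $(y,b)$ has density $-\partial_m\bar F^j(y,y-p)$ for $b=0$, and $-\partial_r\bar F^j(y,y-p)$ for $b=1$. Its law differs from that under $F^0$ only when $p\in S_j$, and then only on $0<y-p<1/4$. There the densities are at least $1/4$ under $F^0$ and at least $1/8$ under $F^j$.

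The two densities differ by at most $Ch/\delta$ when $p$ is in the flank. They differ by at most $Ch$ on the rest of $S_j$, where $\zeta'=0$. Bounding relative entropy by the chi-squared divergence, the readings from action $a$ satisfy

$$\mathrm{KL}_a(F^0\,\|\,F^j)\le Ch^2\,\mathbb 1\{p(a)\in S_j\}\big(1+\gamma(a)/h\big). \tag{19}$$

For the flank we used $\delta^{-2}\le16\gamma(a)/\delta^3\le16\gamma(a)/h$. This holds in the wide case, and the flank does not occur in the narrow case.

*Step 4: The contexts.* Divide $[0,1]^D$ into $N^D$ equal cubes, where $N=\lceil1/h_*\rceil$. Present their centers $x_Q$ cyclically. Cube $Q$ receives $n_Q\le2K_*/h_*^2$ contexts, so $n_Qh^2\le128c_1^2J$.

Give the cubes independent labels $j(Q)$. A label is 0 with probability $1/2$ and is otherwise uniform on $\{1,\dots,J\}$. Put $\Psi_0=0$. For $x\in Q$, let $F_x$ have density

$$1+\big(1-2N\|x-x_Q\|_\infty\big)\,\partial_m\partial_r\Psi_{j(Q)} .$$

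For any 1-Lipschitz $\psi$, integration by parts gives

$$\Big|\iint\psi\,\partial_m\partial_r\Psi_j\Big|\le\iint|\partial_m\Psi_j|\le Ch .$$

The perturbation vanishes on the boundaries of the cubes. Hence Assumption 1 holds with $L\le CNh\le1$ for small $c_1$. The two regrets coincide, because the contexts are deterministic and no constraint or cost links different periods.

*Step 5: The regret in one cube.* Fix $Q$ and the labels of all other cubes. Let $\mathbb P_j$ be the law of the whole interaction when $j(Q)=j$. Let $\Gamma$ be the expected regret in the periods of $Q$ under $\mathbb P_0$.

If $\Gamma\ge n_Qh$, the regret in $Q$, averaged over its label, is at least $n_Qh/2$.

Otherwise, the chain rule, (19) and the disjointness of the $S_j$ give

$$\frac1J\sum_{j=1}^J\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{Ch^2(n_Q+\Gamma/h)}J\le Cc_1^2 .$$

By Pinsker's inequality, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_j)$ is at most $1/4$ for small $c_1$. Let $A_j$ be the fraction of the periods of $Q$ with output in $S_j$. Since $\sum_jA_j\le1$,

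$$\frac1J\sum_{j=1}^J\mathbb E_jA_j\le\frac1J+\frac14\le\frac34 .$$

By (18), the regret in $Q$, averaged over its label, is at least $n_Qh/8$.

Summing over the cubes gives an average regret of at least $Th/8=c_1\Lambda_D/8$. Some labeling attains at least this average. ∎

## Appendix E
## Proof of Theorem 4

*Step 1: A base law.* Under $\mathbb P_0$ the buses are independent. At each leaf, $(M,R)$ equals $(2,3)$, $(2,1)$ or $(4,1)$, with probabilities $\frac14,\frac12,\frac14$. At the hub, $M_0$ and $R_0$ are independent and uniform on $\{B,B+1\}$. Put $S=R_0-M_0$.

For a commitment $u\in\{0,1\}^B$, let $\alpha_i^u$ be the indicator of a surplus at leaf $i$. With its unit off, a leaf has a surplus only in the first outcome. With its unit on, it has a surplus in the first two outcomes.

Every leaf imbalance has magnitude at least 1, which exceeds the line capacity. A unit of flow changes the hub's imbalance by at most one unit. It is therefore optimal to saturate each line in the direction that relieves its leaf. The hub is left with the integer imbalance

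$$Y_u=S+\sum_{i=1}^B\big(\alpha_i^u-\tfrac12\big),\qquad|Y_u|\le B .$$

The remaining imbalance at each leaf has mean magnitude 1, whether its unit is on or off. The expected cost is thus $B+\mathbb E_0|Y_u|$.

A leaf in surplus always shows served load 2. A leaf in shortage always has $R=1$, so it shows served load $3/2$ with its unit off and $7/2$ with it on. All readings are therefore functions of $O_u=(\alpha^u,M_0,R_0)$. We may assume that the learner sees $O_u$.

*Step 2: The hidden commitment.* Let $\mathcal V$ be the set of commitments with exactly $B/2$ units on. For $v\in\mathcal V$, let $\mathbb P_v$ have density $1+(-1)^{Y_v}$ with respect to $\mathbb P_0$. Since $\mathbb E_0(-1)^S=0$, this is a probability law, and it leaves the joint law of the leaves unchanged. The expected cost of $u$ under $\mathbb P_v$ is

$$B+\mathbb E_0|Y_u|+\mathbb E_0\big[|Y_u|(-1)^{Y_v}\big]. \tag{20}$$

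Under $\mathbb P_0$, the characteristic function of every $Y_u$ has modulus

$$\chi(\theta)=\Big(\frac{5+3\cos\theta}8\Big)^{B/2}\,\frac{1+\cos\theta}2 .$$

For $v\in\mathcal V$ it equals $\chi$, because the factors of on and off leaves are complex conjugates. Every integer $y$ satisfies Fejér's identity

$$|y|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos y\theta}{1-\cos\theta}\,d\theta .$$

Taking expectations shows that $\mathbb E_0|Y_u|\ge\mathbb E_0|Y_v|$ for all $u$. Since $\chi(\pi)=0$, the identity also gives

$$\mathbb E_0\big[|Y_v|(-1)^{Y_v}\big]=-\frac1{2\pi}\int_{-\pi}^\pi\frac{\chi(\pi+\theta)}{1-\cos\theta}\,d\theta\le-\frac1{4\pi}\int_{-\pi}^\pi\chi(\theta)\,d\theta\le-\gamma,\qquad\gamma:=\frac1{9\sqrt B}. \tag{21}$$

The last step uses $\chi(\theta)\ge1-B\theta^2/4\ge3/4$ for $|\theta|\le B^{-1/2}$.

*Step 3: Other commitments reveal little.* Suppose that $u_i\ne v_i$. The conditional mean of $(-1)^{\alpha_i^v}$ given $\alpha_i^u$ has magnitude 1 with probability $1/4$, and magnitude $1/3$ otherwise. Its second moment is $1/3$. Let $d(u,v)$ be the Hamming distance and $\varepsilon(u,v)=3^{-d(u,v)/2}$. By independence,

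$$\big\|\mathbb E_0[(-1)^{Y_v}\mid O_u]\big\|_2=\varepsilon(u,v).$$

The laws of $O_u$ under $\mathbb P_0$ and $\mathbb P_v$ are therefore within total variation $\varepsilon(u,v)$. Moreover, the last term of (20) has magnitude at most $B\varepsilon(u,v)$. By (21), the one-period regret of $u$ under $\mathbb P_v$ is at least

$$\gamma\,\big(1-\min\{1,B\varepsilon(u,v)/\gamma\}\big). \tag{22}$$

*Step 4: Averaging.* We have $|\mathcal V|\ge2^B/(B+1)$ and $\sum_{v\in\{0,1\}^B}\varepsilon(u,v)=(1+3^{-1/2})^B$. So for every $u$, the average of $\varepsilon(u,v)$ over $v\in\mathcal V$ is at most $\kappa=(B+1)(0.79)^B$.

Couple the interactions under $\mathbb P_0$ and $\mathbb P_v$ until their readings first differ. Their total variation distance is then at most $\mathbb E_0\sum_t\varepsilon(u_t,v)$, whose average over $v$ is at most $T\kappa$. In every period, the expectation under $\mathbb P_v$ of the minimum in (22) therefore has average at most $B\kappa/\gamma+T\kappa$.

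Since $0.79\cdot\frac54<1$, this quantity is at most $1/2$ for large $B$ and $T\le(5/4)^B$. Some $v$ thus gives regret at least $\gamma T/2=T/(18\sqrt B)$. ∎
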